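\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lv}{\mathcal{L}}

\title{\bf Exponential convergence of a Pontryagin moment-SOS hierarchy for regular optimal control problems with unbounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add the equations of the maximum principle to the homogenized moment-sum-of-squares (moment-SOS) hierarchy for optimal control with unbounded controls, and we prove that the resulting lower bounds converge exponentially fast. The result applies to polynomial control-affine problems whose Lagrangian has a positive definite Hessian and a positive leading form in the control, provided that the minimizers are normal and do not touch the state constraint. Normality is automatic in the calculus of variations and for free terminal states. The minimizers need not be unique or isolated, their second variation may degenerate, and the value function need not be differentiable. The rate is uniform over compact semialgebraic families of such problems, so it persists at cut points and conjugate points. Examples show that the exponential order is optimal, and that without the maximum principle the convergence can be no faster than algebraic.
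\end{abstract}

\section{Introduction}\label{sec:intro}

An optimal control problem can be written as a linear program (LP) on occupation measures \cite{vinter}. For polynomial data on compact sets, the moment-SOS hierarchy approximates this LP by semidefinite programs, which give converging lower bounds on the global optimum \cite{lhpt}. Unbounded controls were treated with DiPerna-Majda measures in \cite{chk,hkw}. Sehnalov\'a, Henrion, Korda and Kru\v z\'{\i}k \cite{shkk} later reached the same LP by homogenizing the control. They also pointed out that the relation between these global bounds and the maximum principle had not been investigated. This is the question studied here.

The motivation is the speed of convergence. For a discounted problem with bounded controls, an error bound $O(1/\log\log d)$ at relaxation order $d$ was proved in \cite{khj}. It was improved in \cite{stl} to $O(1/\log d)$, and to $O(d^{-c})$ under additional conditions that include regularity of the value function. Regularity matters because the dual variable of the hierarchy is a polynomial which imitates the value function. That function has a kink wherever two optimal trajectories compete, and this happens in the simplest non-convex problems.

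In static polynomial optimization, first order conditions are known to help. Nie, Demmel and Sturmfels \cite{nds} minimize over the gradient variety, on which the objective takes finitely many values. This idea leads to finite convergence under weak hypotheses, see also \cite{nie}. Without first order conditions, Bach and Rudi \cite{br} obtained exponential convergence for trigonometric polynomials with isolated nondegenerate minimizers.

We prove a counterpart of the gradient variety results for optimal control. The occupation measure is lifted to the space of states and costates, and the costate is homogenized together with the multiplier of the cost. Since the flow of the maximum principle is transcendental, finite convergence is replaced by exponential convergence. The proof uses one idea from \cite{nds}, namely finiteness of the set of critical values, and one device from \cite{nie}, namely a univariate polynomial that absorbs nilpotents. It also needs three further ingredients. The first is a local-global principle for exponentially accurate certificates, a quantitative relative of the patching arguments in \cite{br,scheiderer}. The second is an induction on subanalytic parameter sets, which gives uniformity when extremals merge. The third is a strict subsolution that handles all extremals far from the optimal ones, including those that escape to infinity.

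\subsection*{Contribution}

Our results concern polynomial control-affine problems that are regular and coercive in the control (Assumption \ref{ass:regular}) and whose minimizers are normal and interior (Assumption \ref{ass:normal}). For this class we prove:
\begin{itemize}
\item an error bound $Ce^{-cd}$ for the lifted hierarchy, with no uniqueness or second order sufficiency hypothesis, and with no bound on the control or costate supplied to the relaxation;
\item uniformity of $C$ and $c$ over compact semialgebraic sets of data in this class;
\item exponential convergence of the moments when the minimizer is unique, even if it is degenerate;
\item a lower bound $e^{-Cd}$ on the error in one example, and a lower bound $cd^{-6}$ on the error of the hierarchy of \cite{shkk} in another.
\end{itemize}
The constants are not explicit. Active state constraints, abnormal minimizers and Lagrangians that are non-convex in the control are not covered.

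\subsection*{Outline}

Section \ref{sec:statement} gives the problem and the assumptions. Section \ref{sec:lp} defines the hierarchy and states the main theorem. Sections \ref{sec:local} and \ref{sec:critical} develop the tools on sums of squares, and Section \ref{sec:extremals} constructs test functions from extremals. The theorem is proved in Section \ref{sec:proof}. Section \ref{sec:examples} contains the examples.

\subsection*{Notations}

Subscripts $t,x,u,\ldots$ denote partial derivatives, and $|\cdot|$ is the Euclidean norm. Analytic means real analytic. The letters $c,C$ denote positive constants that may change from line to line. Consider a set $\Omega=\{g_1\geq0,\ldots,g_J\geq0\}$ with a given polynomial description, in which each equation counts as two inequalities, and let $g_0=1$. Then $Q_d(\Omega)$ is the cone of polynomials $\sum_i\sigma_ig_i$ where each $\sigma_i$ is a sum of squares (SOS) and $\deg\sigma_ig_i\leq2d$.

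\section{Problem statement}\label{sec:statement}

We study the problem
\begin{align}\label{ocp}
p^*:=&\inf_{x,u}\int_a^b l(t,x(t),u(t))\,dt,\\
\text{s.t.: }&\dot x=\phi(t,x,u):=f(t,x)+B(t,x)u,\quad x(t)\in\mathscr X,\notag\\
&x(a)=x_a,\quad x_i(b)=x_{b,i}\ \ (i\leq n_0),\quad u\in L^r([a,b];\R^m).\notag
\end{align}
Here $l,f,B$ are polynomial, $r\geq2$ is the degree of $l$ in $u$, and $0\leq n_0\leq n$. The set $\mathscr X\subset\R^n$ is described by polynomial inequalities, one of which is a ball constraint. The calculus of variations is the case $\phi=u$. A polynomial terminal cost can be moved into $l$, where it adds a term affine in $u$.

We fix $a,b,\mathscr X,m,n,n_0,r$ and a bound on all degrees. The \emph{data} $\theta$ is the vector consisting of $x_a$, $x_b$ and the coefficients of $l,f,B$.

\begin{assumption}\label{ass:regular}
For all $(t,x)\in[a,b]\times\mathscr X$, the matrix $l_{uu}(t,x,u)$ is positive definite for every $u$, and the part of $l$ of degree $r$ in $u$ is positive for $u\neq0$.
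\end{assumption}

It follows that, locally uniformly in $\theta$,
\begin{equation}\label{growth}
l\geq c|u|^r-C,\qquad |l_u|\geq c|u|^{r-1}-C .
\end{equation}
By the direct method, a feasible problem has a minimizer. No convexity in $x$ is assumed.

\begin{definition}[Multiplier]
A multiplier of an admissible pair $(x,u)$ is a nonzero pair $(\lambda_0,\lambda)$, with $\lambda_0\geq0$ constant and $\lambda:[a,b]\to\R^n$ absolutely continuous, such that
\begin{equation}\label{pmp}
\dot\lambda=-\lambda_0l_x-\phi_x^\top\lambda,\qquad \lambda_0l_u+B^\top\lambda=0,\qquad \lambda_i(b)=0\ \ (i>n_0).
\end{equation}
It is abnormal if $\lambda_0=0$.
\end{definition}

The cost and the end-point map $u\mapsto(x_i(b))_{i\leq n_0}$ are of class $C^1$ on $L^r$ near an admissible control. By the Lagrange multiplier rule, a minimizer that stays in the interior of $\mathscr X$ has a multiplier. It has an abnormal one exactly when the differential of the end-point map is not onto, see e.g.\ \cite[Chapter 8]{abb}.

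\begin{assumption}\label{ass:normal}
Problem \eqref{ocp} is feasible. Every minimizer stays in the interior of $\mathscr X$ and has no abnormal multiplier.
\end{assumption}

\begin{remark}
There are no abnormal multipliers if $n_0=0$, or if $B$ has rank $n$ everywhere. The interior condition describes the situation where $\mathscr X$ only serves to compactify the state. For instance, if $\phi=u$ and $l\geq c|u|^r-C$ on all of $[a,b]\times\R^n\times\R^n$, it holds for every sufficiently large ball.
\end{remark}

Each minimizer then has exactly one multiplier with $\lambda_0=1$, since two of them would differ by an abnormal one. We call this $\lambda$ its \emph{costate}. Let $\Xi(\theta)\subset\R^n$ be the set of initial values $\lambda(a)$ of the costates of all minimizers.

From now on, $\Theta$ is a compact semialgebraic set of data, each element of which satisfies Assumptions \ref{ass:regular} and \ref{ass:normal}. It may be a single point.

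\begin{proposition}[Stability]\label{prop:stability}
The value $p^*$ is continuous on $\Theta$. If $\theta_j\to\theta_0$ in $\Theta$ and $\xi_j\in\Xi(\theta_j)$, then a subsequence of $(\xi_j)$ converges to a point of $\Xi(\theta_0)$. In particular, $\Xi(\theta_0)$ is compact.
\end{proposition}

\begin{proof}
The end-point map is a submersion at an optimal control $u$ for $\theta_0$. The implicit function theorem gives controls that meet the terminal conditions for $\theta_j$ and converge to $u$ in $L^r$. Their states converge uniformly, so they eventually stay in $\mathscr X$. Hence $\limsup p^*(\theta_j)\leq p^*(\theta_0)$.

Let $(x_j,u_j)$ be a minimizer for $\theta_j$ with initial costate $\xi_j$. By \eqref{growth}, along a subsequence $u_j\rightharpoonup\bar u$ in $L^r$ and $x_j\to\bar x$ uniformly. Since $\phi$ is affine and $l$ is convex in $u$, the pair $(\bar x,\bar u)$ is admissible for $\theta_0$ with cost at most $\liminf p^*(\theta_j)$. So it is a minimizer, and $p^*$ is continuous.

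Scale the multipliers so that $|(\lambda_{0,j},\lambda_j(a))|=1$. By Gronwall's inequality the $\lambda_j$ are uniformly bounded. Then \eqref{growth} and \eqref{pmp} give $\lambda_{0,j}|u_j|^{r-1}\leq C$, and so $|\dot\lambda_j|\leq C(1+|u_j|)$. Along a subsequence, $(\lambda_{0,j},\lambda_j)$ converges uniformly to some nonzero $(\lambda_0,\lambda)$.

If $\lambda_0=0$, the terms $\lambda_{0,j}l_x$ and $\lambda_{0,j}l_u$ tend to zero in $L^1$. The other terms of \eqref{pmp} are affine in $u_j$, so $(0,\lambda)$ is a multiplier of $(\bar x,\bar u)$, which is excluded. Thus $\lambda_0>0$ and the $u_j$ are uniformly bounded. They converge pointwise, because the second equation in \eqref{pmp} has a unique solution $u$. We can pass to the limit in \eqref{pmp}, and $\xi_j\to\lambda(a)/\lambda_0\in\Xi(\theta_0)$.
\end{proof}

\section{Linear formulation with homogenized costates}\label{sec:lp}

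As in \cite{shkk}, we write $u=z/w$. We also replace $(\lambda_0,\lambda)$ by the unit vector $(q_0,q)$ in the same direction. The new variables range over the hemispheres
\[
\mathscr B:=\{(z,w): |z|^2+w^2=1,\ w\geq0\},\qquad
\mathscr S:=\{(q_0,q): q_0^2+|q|^2=1,\ q_0\geq0\}.
\]
Define the polynomials
\begin{gather*}
\tilde l:=w^rl(t,x,z/w),\qquad \tilde\phi:=w^r\phi(t,x,z/w),\\
G:=-q_0\tilde l_x-\tilde\phi_x^\top q,\qquad E:=q_0\tilde l_z+w^{r-1}B^\top q .
\end{gather*}
For a test function $v(t,x,q_0,q)$, let
\[
\Lv v:=w^rv_t+\tilde\phi\cdot v_x+G\cdot v_q-(q\cdot G)(q_0v_{q_0}+q\cdot v_q).
\]
Along an admissible pair with a multiplier, we have $E=0$ and $\Lv v=w^r\frac{d}{dt}v$. The relevant compact sets are
\begin{align*}
\Omega&:=\{(t,x,q_0,q,z,w)\in[a,b]\times\mathscr X\times\mathscr S\times\mathscr B: E=0\},\qquad\Omega_a:=\mathscr S,\\
\Omega_b&:=\{(x,q_0,q)\in\mathscr X\times\mathscr S: x_i=x_{b,i}\ (i\leq n_0),\ q_i=0\ (i>n_0)\},
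\end{align*}
where $[a,b]$ is described by $(t-a)(b-t)\geq0$.

At a point of $\Omega$ with $w=0$, Assumption \ref{ass:regular} gives $\tilde l>0$, and Euler's identity gives $0=z\cdot E=rq_0\tilde l$. Hence $q_0=0$ and $G=0$. We record this:
\begin{equation}\label{infinity}
\tilde l>0,\quad q_0=0,\quad \Lv v=0\qquad\text{on }\Omega\cap\{w=0\}.
\end{equation}

Consider the following LP on positive measures $\nu,\nu_a,\nu_b$ supported on $\Omega,\Omega_a,\Omega_b$:
\begin{align}\label{lp}
&\inf\int\tilde l\,d\nu,\\
\text{s.t.: }&\int\Lv v\,d\nu=\int v(b,\cdot)\,d\nu_b-\int v(a,x_a,\cdot)\,d\nu_a\ \text{ for all polynomials }v,\notag\\
&\int d\nu_a=1.\notag
\end{align}
Test functions that depend only on $(t,x)$ give the homogenized Liouville equation of \cite{shkk}.

Let $d$ be large enough that $\deg\tilde l\leq 2d$ and $\deg\Lv v\leq2d$ whenever $\deg v\leq d$. The moment relaxation of order $d$ keeps the test functions of degree at most $d$. It replaces the three measures by linear functionals $L,L_a,L_b$ on polynomials of degree at most $2d$, nonnegative on $Q_d(\Omega)$, $Q_d(\Omega_a)$, $Q_d(\Omega_b)$ respectively. We denote its value by $p_d^*$. The dual semidefinite program is
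\begin{align}\label{sos}
s_d^*:=&\sup_{\gamma\in\R,\ \deg v\leq d}\gamma,\\
\text{s.t.: }&\tilde l+\Lv v\in Q_d(\Omega),\quad v(a,x_a,\cdot)-\gamma\in Q_d(\Omega_a),\quad -v(b,\cdot)\in Q_d(\Omega_b).\notag
\end{align}
Weak duality gives $s_d^*\leq p_d^*$. A minimizer and its multiplier define a feasible point of \eqref{lp} with cost $p^*$: take for $\nu$ the image of $w(t)^{-r}dt$, which is finite since $u\in L^r$, and for $\nu_a,\nu_b$ Dirac measures. Hence $p_d^*\leq p^*$.

\begin{theorem}[Uniform exponential convergence]\label{thm:main}
Let $\Theta$ be a compact semialgebraic set of data satisfying Assumptions \ref{ass:regular} and \ref{ass:normal}. There exist $c,C>0$ and $d_0$ such that
\[
p^*(\theta)-Ce^{-cd}\leq s_d^*(\theta)\leq p_d^*(\theta)\leq p^*(\theta)
\]
for all $\theta\in\Theta$ and all $d\geq d_0$.
\end{theorem}

Thus a lower bound within $\delta$ of the global optimum is certified by a semidefinite program with matrices of size $O(\log^{2n+m+3}(1/\delta))$. The program is built from the data alone, with no knowledge of the minimizers.

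\section{From local to global certificates}\label{sec:local}

We fix $\theta_0\in\Theta$ and an accuracy $\eps=e^{-k}$, $k\in\N$. Functions may depend on $(k,\theta)$ in an arbitrary way. A statement made \emph{at a point} $y\in\R^N$ must hold on a neighbourhood of $y$, for all large $k$, and for all $\theta$ in a neighbourhood of $\theta_0$ in $\Theta$. These neighbourhoods and the constants in $O(\cdot)$ may depend on $y$, but not on $k$ or $\theta$. By compactness of $\Theta$, it will be enough to prove Theorem \ref{thm:main} near $\theta_0$.

\begin{definition}[Moderate functions]
A real function is moderate at $y$ if it extends holomorphically to a fixed complex neighbourhood of $y$ and is bounded there by $e^{O(k)}$. A moderate SOS at $y$ is a sum of at most $e^{O(k)}$ squares of such functions, with a common neighbourhood and a common bound. A polynomial is moderate if it has degree $O(k)$ and coefficients bounded by $e^{O(k)}$.
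\end{definition}

Sums, products and derivatives of moderate functions are moderate, and moderate polynomials are moderate at every point. Cauchy's estimates for Taylor series give the following.

\begin{itemize}
\item[(T)] Let $h$ be moderate at $y$. For every $M$, there is a moderate polynomial within $O(\eps^M)$ of $h$ in the $C^1$ norm on a neighbourhood of $y$. If $h$ is entire and bounded by $e^{O(k)}$ on each bounded subset of $\mathbb C^N$, this holds on any given cube. Applying this to each square, a moderate SOS is approximated in the same way by an SOS of moderate polynomials.
\end{itemize}

\begin{proposition}[Partition of unity]\label{prop:partition}
Let the open sets $\mathscr U_1,\ldots,\mathscr U_J$ cover a closed cube $\mathscr C\subset\R^N$, and let $M>0$. There are functions $\chi_1,\ldots,\chi_J$ with $\sum_j\chi_j=1$ on $\R^N$ and $\chi_j=O(\eps^M)$ on $\mathscr C\setminus\mathscr U_j$. Each is a sum of $O(k^N)$ squares of entire functions, real on $\R^N$ and bounded by $e^{O(k)}$ on bounded sets.
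\end{proposition}

\begin{proof}
We may assume that $\mathscr C=[0,\pi/2]^N$. The map $s(y)=(\sin^2y_i)_i$ is a homeomorphism from $\mathscr C$ onto $[0,1]^N$. Choose $\delta>0$ such that every relatively open $\delta$-ball of $[0,1]^N$, in the maximum norm, lies in one of the sets $s(\mathscr U_j\cap\mathscr C)$. For $\alpha\in\{0,\ldots,D\}^N$ put
\[
b_\alpha(y):=\prod_i\binom{D}{\alpha_i}(\sin y_i)^{2\alpha_i}(\cos y_i)^{2(D-\alpha_i)} .
\]
These functions are squares and they sum to $1$. Assign each $\alpha$ to an index $j$ such that $s(\mathscr U_j\cap\mathscr C)$ contains the $\delta$-ball around $\alpha/D$. Let $\chi_j$ be the sum of the $b_\alpha$ assigned to $j$. If $y\in\mathscr C\setminus\mathscr U_j$, all these $\alpha$ satisfy $\|\alpha/D-s(y)\|_\infty\geq\delta$. Hoeffding's bound for the binomial distribution gives $\chi_j(y)\leq2Ne^{-2\delta^2D}$. Take $D=\lceil Mk/(2\delta^2)\rceil$.
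\end{proof}

The exponent $M$ can be chosen after the local objects. This lets us glue functions that are exponentially large away from their own neighbourhoods.

\begin{proposition}[Gluing functions]\label{prop:glue}
Let $h$ be a real function defined near a compact set $\mathscr K$. Suppose that at each $y\in\mathscr K$ we have $h=h_y+O(\eps^2)$ with $h_y$ moderate at $y$. Then there is a moderate polynomial $v$ such that $v=h_y+O(\eps)$ and $\nabla v=\nabla h_y+O(\eps)$ at each $y\in\mathscr K$.
\end{proposition}

\begin{proof}
By (T) and compactness, there are open sets $\mathscr U_1,\ldots,\mathscr U_J$ covering a compact neighbourhood $\mathscr K'$ of $\mathscr K$, and moderate polynomials $P_j$ with $h=P_j+O(\eps^2)$ on $\mathscr U_j$. Add $\mathscr U_0=\R^N\setminus\mathscr K'$ and $P_0=0$. On a cube containing $\mathscr K'$, all $P_j$ are $O(\eps^{-M})$ for some $M\geq0$.

Take the partition of unity with exponent $M+2$. On $\mathscr K'$, each term $\chi_j(P_j-h)$ is $O(\eps^2)$, both inside and outside $\mathscr U_j$. By (T), we can replace $\sum_j\chi_jP_j$ by a moderate polynomial $v$ with $v=h+O(\eps^2)$ on $\mathscr K'$.

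On a small cube around $y\in\mathscr K$, the function $h_y$ is within $O(\eps^2)$ of a moderate polynomial $P$ in the $C^1$ norm. Markov's inequality \cite[Chapter 4]{dl} gives $\nabla(v-P)=O(k^2\eps^2)$ there.
\end{proof}

Now let $\Omega'=\{g_1\geq0,\ldots,g_J\geq0\}\subset\R^N$ be one of $\Omega,\Omega_a,\Omega_b$. The $g_i$ depend continuously on $\theta$. Because of the interval, ball and sphere constraints, there is an $R$ such that every $R^2-y_i^2$ belongs to $Q_1(\Omega')$ for all $\theta$.

\begin{definition}[Local certificate]
A function is certified at $y$ if, at $y$, it equals $\sum_{i=0}^J\sigma_ig_i+O(\eps)$, where each $\sigma_i$ is a moderate SOS at $y$.
\end{definition}

Sums of certified functions are certified. We use two other observations.
\begin{itemize}
\item[(P)] A polynomial that is independent of $k$, continuous in $\theta$ and positive at $(y,\theta_0)$ is the square of a function moderate at $y$.
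\item[(I)] If $g=0$ is one of the equations of $\Omega'$ and $h$ is moderate at $y$, then $hg=\frac14(h+1)^2g+\frac14(h-1)^2(-g)$ is certified at $y$.
\end{itemize}

\begin{proposition}[Local-global principle]\label{prop:global}
Let $P$ be a moderate polynomial that is certified at every point of $\Omega'(\theta_0)$. Then $P+\eps^{1/2}\in Q_{O(k)}(\Omega')$ for all large $k$ and all $\theta$ near $\theta_0$.
\end{proposition}

\begin{proof}
Let $\mathscr C=[-R,R]^N$. At a point of $\mathscr C\setminus\Omega'(\theta_0)$, some $g_i$ is negative, and
\[
P=\Big(\frac{P+1}{2}\Big)^2+\Big(\frac{P-1}{2\sqrt{-g_i}}\Big)^2g_i .
\]
So $P$ is certified at every point of $\mathscr C$. By (T) and compactness, there is a finite open cover $(\mathscr U_j)$ of $\mathscr C$ such that $P=\sum_i\sigma_{ij}g_i+O(\eps)$ on $\mathscr U_j$, where each $\sigma_{ij}$ is an SOS of moderate polynomials. The errors in these identities are $O(\eps^{-M})$ on all of $\mathscr C$, for some $M\geq 0$.

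With the partition of unity of exponent $M+1$, we get $P=\sum_i(\sum_j\chi_j\sigma_{ij})g_i+O(\eps)$ on $\mathscr C$. Applying (T) once more gives
\[
P=\sum_i\sigma_ig_i+P',
\]
where the $\sigma_i$ are polynomial SOS of degree $O(k)$, and $P'$ is a polynomial of degree $O(k)$ that is $O(\eps)$ on $\mathscr C$.

Rescale so that $R=1$, and expand $P'$ in products $\mathsf T_\alpha=\prod_i\mathsf T_{\alpha_i}(y_i)$ of Chebyshev polynomials. There are $O(k^N)$ coefficients, each of size $O(\eps)$. Moreover $1\pm\mathsf T_\alpha\in Q_{O(k)}(\Omega')$, because
\[
1\pm\mathsf T_\alpha=\tfrac12(1\pm\mathsf T_\alpha)^2+\tfrac12\sum_i\big(1-\mathsf T_{\alpha_i}(y_i)^2\big)\prod_{j<i}\mathsf T_{\alpha_j}(y_j)^2
\]
and $1-\mathsf T_{\alpha_i}(y_i)^2$ is $1-y_i^2$ times a square. Hence $P'+Ck^N\eps\in Q_{O(k)}(\Omega')$, and $Ck^N\eps\leq\eps^{1/2}$ for large $k$.
\end{proof}

\section{Certificates on sets of critical points}\label{sec:critical}

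The next result replaces second order conditions. We call a set or function \emph{definable} if it is globally subanalytic. The class of definable sets contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and it is closed under first order definitions. We use four known facts.
\begin{itemize}
\item[(a)] A definable set is a finite union of connected $C^1$ manifolds. In a definable family of finite sets, the cardinalities are bounded \cite{vdm}.
\item[(b)] A definable map on a nonempty compact definable set $Z$ is continuous outside a compact definable subset of dimension less than $\dim Z$. This follows from cell decomposition \cite{vdm}.
\item[(c)] A compact subanalytic set is the image of a compact analytic manifold under an analytic map. This is Hironaka's uniformization theorem \cite[Theorem 0.1]{bm}.
\item[(d)] If an analytic germ $P$ vanishes on the real zero set of an analytic germ $h$, then $P^{2\alpha}+\sum_j\varphi_j^2=\psi h$ for some integer $\alpha\geq1$ and finitely many analytic germs $\varphi_j,\psi$. This is Risler's Nullstellensatz \cite{risler}.
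\end{itemize}

\begin{proposition}\label{prop:critical}
Let $Z$ be a compact definable set and $D\subset\R^n$ a closed ball with centre $\xi_0$. Let $A(\tau,\xi)\in\R$ and $F(\tau,\xi)\in\R^n$ be analytic near $Z\times D$. Suppose that for each $\tau\in Z$, the function $A(\tau,\cdot)$ takes finitely many values on $\{\xi\in D:F(\tau,\xi)=0\}$, and that they are all nonnegative. Then, for every sufficiently large $M$,
\[
A+\eps^{-M}|F|^2=\sigma+O(\eps)
\]
near $\xi_0$, where $\sigma$ is a moderate SOS at $\xi_0$. The neighbourhoods and constants are uniform in $\tau\in Z$.
\end{proposition}

\begin{proof}
Increasing $M$ only adds squares, so it suffices to find one $M$. We use induction on $\dim Z$, starting from the empty set.

By (a), the number of values in the statement is at most some $J\geq1$. List them in increasing order and pad the list with zeros. This gives a bounded definable map $c:Z\to[0,\infty)^J$. By (b), it is continuous outside a compact definable set $Z'\subset Z$ of lower dimension. Let $M'\geq0$ be an exponent that works for $Z'$, and put $\delta(\tau)=\mathrm{dist}(\tau,Z')$. If $Z'$ is empty, put $M'=0$ and $\delta=1$.

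Suppose first that $\delta(\tau)\leq\eps^{M'+1}$. Replacing $\tau$ by a nearest point of $Z'$ changes $A+\eps^{-M'}|F|^2$ by $O(\eps)$ on $D$. The induction hypothesis then gives the claim for these $\tau$.

To treat the other $\tau$, apply (c) to the closure of the graph of $(c,\delta)$. We obtain a compact analytic manifold $\Sigma$ and an analytic map $\omega\mapsto(\hat\tau(\omega),\hat c(\omega),\hat\delta(\omega))$ onto this closure. If $\hat\delta(\omega)\neq0$, then $\hat\tau(\omega)\notin Z'$, and $\hat c(\omega)=c(\hat\tau(\omega))$ by continuity. Set
\[
\pi_\omega(s):=\prod_{i=1}^J(s-\hat c_i(\omega)),\qquad P(\omega,\xi):=\hat\delta(\omega)\,\pi_\omega\big(A(\hat\tau(\omega),\xi)\big).
\]
The analytic function $P$ vanishes at every point of $\Sigma\times D$ where $F(\hat\tau(\omega),\xi)=0$.

Apply (d) with $h=|F|^2$ at each point of $\Sigma\times\{\xi_0\}$, and pass to a finite subcover. Multiplying by powers of $P^2$, we can use the same $\alpha$ in all the identities. On smaller complex neighbourhoods, the functions $\varphi_j,\psi$ are bounded, and $C-\psi$ has a bounded holomorphic square root for large $C$. Therefore, for every $\omega$,
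\begin{equation}\label{risler}
C|F|^2-P^{2\alpha}=(C-\psi)|F|^2+\sum_j\varphi_j^2
\end{equation}
is a sum of a bounded number of squares of uniformly bounded holomorphic functions on a fixed neighbourhood of $\xi_0$.

Now let $\delta=\delta(\tau)>\eps^{M'+1}$, and choose $\omega$ above $(\tau,c(\tau),\delta)$. Put $\Lambda=\eps^{1-2\alpha J}$. The univariate polynomial
\[
\Pi(s):=s+\eps+\Lambda\,\pi_\omega(s)^{2\alpha}
\]
is nonnegative on $\R$. This is clear for $s\geq-\eps$. For $s<-\eps$ we have $|\pi_\omega(s)|\geq|s|^J$, since all $\hat c_i\geq0$, and $\Lambda|s|^{2\alpha J}\geq|s|$. Hence $\Pi$ is a sum of two squares of polynomials of bounded degree. These are $O(\Lambda^{1/2})$ on $[-1,1]$, so their coefficients are also $O(\Lambda^{1/2})$. It follows that $\Pi(A)$ is a moderate SOS at $\xi_0$. By \eqref{risler}, so is
\[
\Pi(A)+\Lambda\delta^{-2\alpha}\big(C|F|^2-P^{2\alpha}\big)=A+\eps+C\Lambda\delta^{-2\alpha}|F|^2 .
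\]
Finally, $C\Lambda\delta^{-2\alpha}\leq\eps^{-M}$ for a fixed $M\geq M'$ and all large $k$.
\end{proof}

\section{From extremals to test functions}\label{sec:extremals}

\subsection{Near the minimizers}

Let $\Xi=\Xi(\theta_0)$, and let $x_a^0$ be the initial state for $\theta_0$. By the proof of Proposition \ref{prop:stability}, the points $(t,x(t),\lambda(t))$ on the minimizers for $\theta_0$ form a compact set. Near this set and for $\theta$ near $\theta_0$, the equation $l_u+B^\top\lambda=0$ has an analytic solution $u=U(\theta,t,x,\lambda)$, by the implicit function theorem. It is the only solution when $\theta\in\Theta$ and $(t,x)\in[a,b]\times\mathscr X$. Consider the analytic system
\begin{equation}\label{flow}
\dot x=\phi(t,x,U),\qquad\dot\lambda=-l_x(t,x,U)-\phi_x(t,x,U)^\top\lambda .
\end{equation}
For $\rho>0$ and $j=1,\ldots,6$, put
\[
O_j:=\{\eta\in\R^{2n}:\mathrm{dist}(\eta,\{x_a^0\}\times\Xi)<j\rho\}.
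\]
Choose $\rho$ small. Then there is a bounded open interval $I\supset[a,b]$ such that, for $\theta$ near $\theta_0$, all solutions with $(x(a),\lambda(a))\in\overline{O_6}$ exist on $\overline I$ and satisfy $x(t)\in\mathscr X$ on $[a,b]$.

Let the tube $T_j(\theta)$ be the open set of points $y=(t,x,q_0,q)$ with $t\in I$ and $q_0>0$ such that $(x,q/q_0)$ is the position at time $t$ of a solution starting in $O_j$. For $y\in T_6(\theta)$, use this solution to define
\begin{gather*}
\eta(y):=(x(a),\lambda(a)),\qquad W(y):=\int_t^bl(s,x(s),U)\,ds,\\
F(y):=\big((x_i(b)-x_{b,i})_{i\leq n_0},\ (\lambda_i(b))_{i>n_0}\big).
\end{gather*}
These functions are bounded, analytic in $(\theta,y)$, and homogeneous of degree zero in $(q_0,q)$.

\begin{proposition}\label{prop:ideal}
At a point $(y,z,w)\in\Omega(\theta_0)$ with $y\in T_6(\theta_0)$, the components of $\Lv\eta$, $\Lv F$ and $\tilde l+\Lv W$ belong to the ideal generated by the components of $E$, in the ring of analytic germs in $(\theta,y,z,w)$.
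\end{proposition}

\begin{proof}
Since $q_0>0$, we have $w>0$ by \eqref{infinity}. Put $u=z/w$ and $\lambda=q/q_0$. Then
\[
E=q_0w^{r-1}\big(l_u(t,x,u)-l_u(t,x,U)\big)=q_0w^{r-1}\int_0^1l_{uu}(t,x,U+s(u-U))\,ds\,(u-U).
\]
The matrix is invertible at the point, so the components of $u-U$ lie in the ideal. For a function $h$ of degree zero in $(q_0,q)$, the last term of $\Lv h$ vanishes, and
\[
\Lv h=w^r\big(h_t+\phi\cdot h_x-(l_x+\phi_x^\top\lambda)\cdot h_\lambda\big).
\]
Modulo $u-U$, this is $w^r$ times the derivative of $h$ along \eqref{flow}. That derivative is $0$ for $\eta$ and $F$, and $-l$ for $W$.
\end{proof}

\begin{proposition}[Inner function]\label{prop:inner}
There is an $M\geq0$ with the following property. Let $v^{\rm in}:=W+\eps^{-M}|F|^2$. At every $(q_0,q)\in\mathscr S$ with $(a,x_a^0,q_0,q)\in T_4(\theta_0)$, the function $v^{\rm in}(a,x_a,\cdot)-p^*(\theta)$ is a moderate SOS up to $O(\eps)$.
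\end{proposition}

\begin{proof}
Let $A(\theta,\xi)$ and $F_a(\theta,\xi)$ be the values of $W$ and $F$ at $(a,x_a,1,\xi)$. Let $\Theta_0$ be the intersection of $\Theta$ with a small closed ball around $\theta_0$. If $\theta\in\Theta_0$ and $F_a(\theta,\xi)=0$, the corresponding trajectory is admissible, so $A(\theta,\xi)\geq p^*(\theta)$.

Let a prime denote a directional derivative in $\xi$. By \eqref{flow} and $l_u+B^\top\lambda=0$,
\[
\frac{d}{dt}(\lambda\cdot x')=-l_x\cdot x'+\lambda\cdot Bu'=-l_x\cdot x'-l_u\cdot u'.
\]
Since $x'(a)=0$, we get $A'=-\lambda(b)\cdot x'(b)$. Along a $C^1$ curve in $\{F_a=0\}$ we have $x_i'(b)=0$ for $i\leq n_0$ and $\lambda_i(b)=0$ for $i>n_0$, so $A'=0$. By fact (a), $A(\theta,\cdot)$ takes finitely many values on the zeros of $F_a(\theta,\cdot)$ in any closed ball contained in its domain.

Choose a finite union $D_0$ of closed balls that contains $\Xi$ in its interior and satisfies $\{x_a^0\}\times D_0\subset O_1$. By Proposition \ref{prop:stability}, after shrinking $\Theta_0$,
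\[
p^*(\theta)=\min\{A(\theta,\xi):\xi\in D_0,\ F_a(\theta,\xi)=0\}\qquad(\theta\in\Theta_0).
\]
Thus $p^*$ is definable and continuous on $\Theta_0$, and its graph $Z$ is compact and definable.

Apply Proposition \ref{prop:critical} with $\tau=(\theta,p)\in Z$ to the functions $A(\theta,\xi)-p$ and $F_a(\theta,\xi)$, at each $\xi_0$ with $(x_a^0,\xi_0)\in\overline{O_4}$. Finitely many of the resulting neighbourhoods cover this compact set, so one $M$ serves for all. It remains to substitute $\xi=q/q_0$.
\end{proof}

\subsection{Away from the minimizers}

The flow \eqref{flow} need not be complete, and the LP also contains abnormal extremals. One polynomial, independent of $k$, deals with everything outside the tubes. Define the compact set
\[
\mathscr S':=\{(q_0,q)\in\mathscr S:(a,x_a^0,q_0,q)\notin T_1(\theta_0)\}.
\]

\begin{proposition}[Outer function]\label{prop:outer}
For $\theta=\theta_0$, there is a polynomial $v^{\rm out}(t,x,q_0,q)$ such that
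\[
\tilde l+\Lv v^{\rm out}>0\text{ on }\Omega,\qquad v^{\rm out}(a,x_a,\cdot)>p^*\text{ on }\mathscr S',\qquad v^{\rm out}(b,\cdot)<0\text{ on }\Omega_b .
\]
\end{proposition}

\begin{proof}
Suppose not. Then the affine space of triples $(\tilde l+\Lv v,\ v(a,x_a,\cdot)-p^*,\ -v(b,\cdot))$ misses the open cone of strictly positive triples in $C(\Omega)\times C(\mathscr S')\times C(\Omega_b)$. By the Hahn-Banach theorem there are positive measures $\nu,\nu_a,\nu_b$ on these sets, not all zero, which satisfy the first constraint of \eqref{lp} and
\[
\int\tilde l\,d\nu\leq p^*\nu_a(\mathscr S').
\]
The test functions $1$ and $t$ show that $\nu_a$ and $\nu_b$ have equal mass and that $\int w^rd\nu=(b-a)\nu_a(\mathscr S')$. If this mass were zero, $\nu$ would be a nonzero measure on $\{w=0\}$, and \eqref{infinity} would contradict the inequality. So we can normalize the mass to $1$.

Write $\zeta=(x,q_0,q)$. For $w>0$ we have $\Lv v=w^r(v_t+\beta(t,\zeta,u)\cdot v_\zeta)$, where $u=z/w$ and $\beta$ is polynomial. Let $\mu$ be the image of $w^r\nu$ in the variables $(t,\zeta,u)$. By \eqref{infinity}, the part of $\nu$ on $\{w=0\}$ has nonnegative cost and does not contribute to $\int\Lv v\,d\nu$. Therefore
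\begin{gather*}
\int(v_t+\beta\cdot v_\zeta)\,d\mu=\int v(b,\cdot)\,d\nu_b-\int v(a,x_a,\cdot)\,d\nu_a,\\
\int l\,d\mu\leq p^*,\qquad\int|u|^rd\mu<\infty .
\end{gather*}
The identity extends to $C^1$ test functions by density, and the time marginal of $\mu$ is the Lebesgue measure. The equation $q_0l_u+B^\top q=0$ holds $\mu$-almost everywhere. With \eqref{growth} it gives $q_0|u|^{r-1}\leq C$, and hence $|\beta|\leq C(1+|u|)$.

Let $\bar u(t,\zeta)$ be the conditional mean of $u$ under $\mu$. Where $q_0>0$, the equation $q_0l_u+B^\top q=0$ determines $u$. Where $q_0=0$, this equation does not involve $u$, and $\beta$ is affine in $u$. In both cases $\bar u$ satisfies the equation, and $\beta(t,\zeta,\bar u)$ is the conditional mean of $\beta$.

So the marginals $\mu_t(d\zeta)$ solve a continuity equation with an $r$-integrable velocity field, and their end values are $\delta_{x_a}\otimes\nu_a$ and $\nu_b$. By the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{ags}, they are the time marginals of a probability measure on absolutely continuous solutions of $\dot\zeta=\beta(t,\zeta,\bar u(t,\zeta))$.

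Almost every such curve stays in $\mathscr X\times\mathscr S$, starts in $\{x_a\}\times\mathscr S'$ and ends in $\Omega_b$. Its control $\bar u(t,\zeta(t))$ is in $L^r$ and satisfies $q_0l_u+B^\top q=0$ almost everywhere. By Jensen's inequality, the average cost of the curves is at most $p^*$. Each of them is admissible, so almost every one is a minimizer. Multiplying its $(q_0,q)$ by
\[
\exp\Big(-\int_a^tq\cdot(q_0l_x+\phi_x^\top q)\,ds\Big)
\]
gives a multiplier. Assumption \ref{ass:normal} forces $q_0(a)>0$ and $q(a)/q_0(a)\in\Xi$. This contradicts $(q_0(a),q(a))\in\mathscr S'$.
\end{proof}

\section{Proof of exponential convergence}\label{sec:proof}

We now join the inner and outer functions. The cutoff is a function of the first integral $\eta$, so its derivative along extremals is zero.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:main}:}
\emph{Step 1: the test function.} Let $M$ be as in Proposition \ref{prop:inner}. Apply Proposition \ref{prop:partition}, with exponent $M+2$, to a cube containing $O_6$ and the cover $\mathscr U_1=O_3$, $\mathscr U_2=\R^{2n}\setminus\overline{O_2}$. Put $\chi:=\chi_1\circ\eta$. Both $\chi$ and $1-\chi$ take values in $[0,1]$ and are moderate SOS at every point of $T_6(\theta_0)$. Moreover,
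\[
1-\chi=O(\eps^{M+2})\text{ on }T_2(\theta),\qquad\chi=O(\eps^{M+2})\text{ on }T_6(\theta)\setminus T_3(\theta).
\]
Define
\[
V:=\chi v^{\rm in}+(1-\chi)v^{\rm out}\ \text{ on }T_6(\theta),\qquad V:=v^{\rm out}\ \text{ elsewhere}.
\]

Call a point $y\in[a,b]\times\mathscr X\times\mathscr S$ \emph{inner} if $y\in T_4(\theta_0)$, and \emph{outer} otherwise. At an inner point, $V$ is moderate.

An outer point has a neighbourhood that misses $T_3(\theta)$ for all $\theta$ near $\theta_0$. Indeed, suppose that $y_j\in T_3(\theta_j)$ tends to $y$ and $\theta_j\to\theta_0$. Then $q/q_0$ stays bounded along the sequence, so $q_0>0$ at $y$. The points $\eta(y_j)$ accumulate in $\overline{O_3}\subset O_4$, so $y$ is inner. Since $v^{\rm in}=O(\eps^{-M})$, it follows that $V=v^{\rm out}+O(\eps^2)$ at each outer point.

Proposition \ref{prop:glue} now gives a moderate polynomial $v$. Up to $O(\eps)$ in values and gradients, it equals $V$ at inner points and $v^{\rm out}$ at outer points.

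\emph{Step 2: local certificates.} We claim that
\[
P_1:=\tilde l+\Lv v,\qquad P_2:=v(a,x_a,\cdot)-p^*(\theta),\qquad P_3:=-v(b,\cdot)
\]
are certified at all points of $\Omega(\theta_0)$, $\Omega_a$ and $\Omega_b(\theta_0)$ respectively. Above an outer point, this follows from Proposition \ref{prop:outer}, the continuity of $p^*$ and (P). Above an inner point $y$, we may replace $v$ by $V$.

For $P_1$, we have
\[
\tilde l+\Lv V=\chi(\tilde l+\Lv v^{\rm in})+(v^{\rm in}-v^{\rm out})\Lv\chi+(1-\chi)(\tilde l+\Lv v^{\rm out}).
\]
By Proposition \ref{prop:ideal} and the chain rule, the first two terms are combinations of the components of $E$ with moderate coefficients. They are certified by (I). The last term is a moderate SOS by Proposition \ref{prop:outer} and (P).

For $P_2$, we have
\[
V-p^*=\chi(v^{\rm in}-p^*)+(1-\chi)(v^{\rm out}-p^*).
\]
The first term is certified by Proposition \ref{prop:inner}, since $0\leq\chi\leq1$. If $y\in T_2(\theta_0)$, the second term is $O(\eps)$. Otherwise $(q_0,q)\in\mathscr S'$, and it is a moderate SOS by Proposition \ref{prop:outer} and (P).

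For $P_3$, note that $W=0$ at $t=b$, so
\[
-V=-\chi\eps^{-M}|F|^2+(1-\chi)(-v^{\rm out}).
\]
At $t=b$ the components of $F$ are $x_i-x_{b,i}$ for $i\leq n_0$ and $q_i/q_0$ for $i>n_0$. So the first term is certified by (I), and the second by Proposition \ref{prop:outer} and (P).

\emph{Step 3: a feasible point of \eqref{sos}.} Put $\delta=\eps^{1/2}$. By Proposition \ref{prop:global}, each $P_i+\delta$ belongs to the corresponding cone $Q_{O(k)}$.

By \eqref{infinity} and compactness, there are $\kappa,c_0>0$ such that $\tilde l+\kappa w^r>2c_0$ on $\Omega(\theta_0)$. Using (P) and Proposition \ref{prop:global} with one fixed large $k$, we get $\tilde l+\kappa w^r-c_0\in Q_{O(1)}(\Omega)$ for $\theta$ near $\theta_0$. Set $\tau=\delta/c_0$, which is less than $1$ for large $k$, and
\[
\hat v:=(1-\tau)(v-\delta)+\tau\kappa(t-b),\qquad\gamma:=(1-\tau)(p^*-2\delta)-\tau\kappa(b-a).
\]
Then
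\begin{gather*}
\tilde l+\Lv\hat v=(1-\tau)(P_1+\delta)+\tau(\tilde l+\kappa w^r-c_0)+\tau\delta,\\
\hat v(a,x_a,\cdot)-\gamma=(1-\tau)(P_2+\delta),\qquad-\hat v(b,\cdot)=(1-\tau)(P_3+\delta).
\end{gather*}
Thus $(\gamma,\hat v)$ is feasible in \eqref{sos} for all $d\geq Ck$, and $\gamma=p^*-O(e^{-k/2})$. Taking $k=\lfloor d/C\rfloor$ proves the estimate near $\theta_0$. Finitely many such neighbourhoods cover $\Theta$.
\hfill$\Box$
\medskip

The same construction recovers the optimal trajectory.

\begin{proposition}[Convergence of moments]\label{prop:moments}
Suppose that problem \eqref{ocp} satisfies Assumptions \ref{ass:regular} and \ref{ass:normal} and has a unique minimizer $(x^*,u^*)$. Let $\psi(t,x,u)$ be a polynomial of degree at most $r$ in $u$, and let $\tilde\psi=w^r\psi(t,x,z/w)$. There are $c,C>0$ such that, for all large $d$, every feasible point of the moment relaxation of order $d$ with $L(\tilde l)\leq p^*$ satisfies
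\[
\Big|L(\tilde\psi)-\int_a^b\psi(t,x^*(t),u^*(t))\,dt\Big|\leq Ce^{-cd}.
\]
\end{proposition}

\begin{proof}
Take $\Theta=\{\theta_0\}$ and denote the integral by $\psi^*$. The set $\Xi$ is a single point $\xi^*$. The function $A$ is continuous and takes finitely many values on the zeros of $F_a$ near $\xi^*$. So all zeros close enough to $\xi^*$ have $A=p^*$, and by uniqueness they equal $\xi^*$. Choose $\rho$ so small that $\xi^*$ is the only zero in the domain of $F_a$.

Keep $\Lv$, $\Omega$ and the flow \eqref{flow}. For a real number $s$, replace the objective $\tilde l$ by $\tilde l+s\tilde\psi$, the integrand of $W$ by $l+s\psi$, and $p^*$ by $p^*+s\psi^*$. For small $|s|$, the strict inequalities in Proposition \ref{prop:outer} and in Step 3 persist. The proof of Proposition \ref{prop:ideal} is unchanged. The conclusion of Proposition \ref{prop:inner} follows from Proposition \ref{prop:critical}, because the modified $A$ equals $p^*+s\psi^*$ at the only zero of $F_a$.

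Steps 1 to 3 and weak duality therefore give $L(\tilde l+s\tilde\psi)\geq p^*+s\psi^*-Ce^{-cd}$. Use this for one small positive and one small negative value of $s$.
\end{proof}

\section{Examples}\label{sec:examples}

The lower bounds below are proved for the LPs on measures in which the test functions have degree at most $d$. The value of such an LP is at least that of any moment relaxation with the same test functions. Its dual has finitely many variables and pointwise inequality constraints on compact sets. In each example the dual is strictly feasible, with $v$ affine in $t$, so there is no duality gap. It is therefore enough to bound the value of every dual feasible point.

\subsection{A double well}

Let $\mathscr X$ be the ball of radius $2$ in $\R^n$. For $\vartheta\in[0,1]$, consider
\begin{equation}\label{well}
\inf\int_0^\pi\big(|u|^2+(|x|^2-\vartheta)^2\big)\,dt,\qquad\dot x=u,\quad x(0)=x(\pi)=0 .
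\end{equation}
Projection onto the ball of radius $\sqrt\vartheta$ shows that minimizers stay in that ball, so both assumptions hold.

For $\vartheta\leq1/2$ the only minimizer is $x=0$, by the Poincar\'e inequality. Its second variation degenerates at $\vartheta=1/2$. For $\vartheta>1/2$, a small multiple of $\sin t$ in a fixed direction has lower cost than $x=0$. By symmetry there are then at least two minimizers if $n=1$, and a continuum if $n\geq2$. Theorem \ref{thm:main} gives a single exponential bound for all $\vartheta\in[0,1]$.

We compare this with the hierarchy without costates. Let $n=1$, $\vartheta=1$, and let $x^*$ be a minimizer. Let $\bar p_d$ be the value of the homogenized LP of \cite{shkk} with test functions $v(t,x)$ of degree at most $d$. That LP includes a constraint $\int z^2d\nu\leq C_0$, and we allow any $C_0\geq\int(\dot x^*)^2dt$.

\begin{proposition}\label{prop:slow}
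There is $c>0$ such that $p^*-\bar p_d\geq cd^{-6}$ for all $d\geq1$.
\end{proposition}

\begin{proof}
A dual feasible point consists of $v$ and a multiplier $\kappa-1\geq0$ such that
\[
S:=\kappa u^2+(x^2-1)^2+v_t+uv_x\geq0\quad\text{on }[0,\pi]\times[-2,2]\times\R .
\]
Normalize $v(\pi,0)=0$. The dual value is $p^*-\Delta:=v(0,0)-(\kappa-1)C_0$. We may assume that $\Delta\leq1$, so $v(0,0)\geq-1$.

Integrating $S$ along the segments from $(0,0)$ to $(t,x)$ and from $(t,x)$ to $(\pi,0)$ gives
\[
-1-9\pi-\frac{4\kappa}{t}\leq v(t,x)\leq9\pi+\frac{4\kappa}{\pi-t}.
\]
Thus $|t(\pi-t)v|\leq C\kappa$. Markov's inequality, applied to this polynomial, gives $|v|\leq C\kappa d^2$. Two more applications bound the second derivatives of $v$ by $C\kappa d^6$.

Both $x^*$ and $-x^*$ are minimizers, and the integral of $S$ along either is at most $\Delta$. Since $S$ is a nonnegative quadratic in $u$, we have $S\geq(2\kappa u+v_x)^2/(4\kappa)$. Hence the functions
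\[
h_\pm(t):=\pm2\dot x^*(t)+\kappa^{-1}v_x(t,\pm x^*(t))
\]
satisfy $\int h_\pm^2\,dt\leq4\Delta$, and they have Lipschitz constant at most $Cd^6$. Also $h_+(0)-h_-(0)=4\dot x^*(0)$. This is nonzero, because $x^*$ is a nonzero solution of the Euler-Lagrange equation with $x^*(0)=0$. So one of $|h_\pm|$ exceeds a fixed positive constant on an interval of length $cd^{-6}$. Therefore $\Delta\geq cd^{-6}$.
\end{proof}

\subsection{Optimality of the exponential order}

Let $\mathscr X=[-2,2]$ and consider
\begin{equation}\label{log}
\inf\int_1^2\big((u+x^2)^2+tx^2-2x\big)\,dt,\qquad\dot x=u,\quad x(1)=1,\quad x(2)=\tfrac12 .
\end{equation}
The integrand equals $(u+x^2)^2+t(x-1/t)^2-1/t$. So $x^*=1/t$ is the unique minimizer, its costate is zero, and $p^*=-\log2$. Both assumptions hold.

\begin{proposition}\label{prop:sharp}
For problem \eqref{log}, there is $C>0$ such that $p^*-p_d^*\geq e^{-Cd}$ for all large $d$.
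\end{proposition}

\begin{proof}
Let $(\gamma,v)$, with $\deg v\leq d$, satisfy the constraints of \eqref{sos} in the sense of pointwise nonnegativity. Put $\varphi(t)=v(t,1/t,1,0)$. Then $S(t):=\varphi'(t)-1/t$ is nonnegative on $[1,2]$, and $\int_1^2S\,dt\leq p^*-\gamma$.

The derivative of the Laurent polynomial $\varphi$ has no term in $1/t$. So $t^{d+1}S$ is a polynomial of degree at most $2d$ whose coefficient of $t^d$ is $-1$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree at most $2d$ are bounded by $e^{Cd}$ times its $L^1([1,2])$ norm. Hence $1\leq e^{Cd}2^{d+1}(p^*-\gamma)$.
\end{proof}

\begin{remark}
Strict convexity in $u$ cannot replace positive definiteness of $l_{uu}$ in Theorem \ref{thm:main}. Take $l=u^4/4-tu$ on $[-1,1]$, with $\phi=0$, $x_a=0$, $\mathscr X=[-1,1]$ and a free terminal state. The optimal control is $t^{1/3}$ and the costate is zero. As above, $\varphi(t)=v(t,0,1,0)$ satisfies $\varphi'\geq\frac34|t|^{4/3}$, and the integral of the difference is at most $p^*-\gamma$. Exponential convergence would then give uniform polynomial approximations of a primitive of $|t|^{4/3}$ at a geometric rate. By Bernstein's theorem \cite[Chapter 7]{dl}, that primitive would be analytic, which is false.
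\end{remark}

\section{Conclusion}\label{sec:conclusion}

For regular, coercive control-affine problems with normal interior minimizers, the maximum principle changes the order of convergence of the moment-SOS hierarchy. Without it, two competing minimizers can already limit the rate to a power of $d$. With it, the rate is exponential, uniformly over compact semialgebraic families, however many minimizers there are and however degenerate they are. The price is $n+1$ additional variables and two boundary measures.

The constants come from compactness and from resolution of singularities, so the theorem does not say at which order the lifted hierarchy becomes the better one in practice. Explicit constants, numerical tests, and the cases of active constraints and abnormal minimizers are left open.

\end{document}
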